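# How Local Can Robust Classifiers Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric classifiers label a point using the training examples near it, and this is enough for optimal accuracy. The standard route to optimal *robust* accuracy, Adversarial Pruning, instead solves an optimization problem over the entire sample. In this work, we ask how far from a test point a robust learner has to look.

For $\ell_\infty$ attacks of radius $r$ in $d$ dimensions, we give a tight answer. Among all algorithms that use only the labels within distance $R\ge 20r$, the best approximation ratio to the optimal robust loss is $\exp(\Theta(\lambda+\lambda^2))$, where $\lambda=\sqrt d\,r/R$. A local form of pruning attains it. In particular, when $R\ll\sqrt d\,r$, every such algorithm can be forced down to the level of a coin flip, even with unlimited data, noiseless labels, and an exponentially small optimal loss. Without shared randomness, the radius needed for ratio $1+\epsilon$ grows to $\Theta(dr/\epsilon)$, in every $\ell_p$ norm.

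## 1 Introduction

The classical theory of non-parametric classification rests on locality. The Bayes optimal label at a point depends only on the distribution near that point. Accordingly, Stone's theorem [20] shows that averaging labels over shrinking neighborhoods gives optimal accuracy on every distribution.

Bhattacharjee and Chaudhuri [3] asked what becomes of this theory when an adversary may move each test point by a distance $r$. For well-separated data, they proved an analogue of Stone's theorem, which shows that nearest neighbors and suitable kernel rules become optimally robust. For general data, they proved the same after Adversarial Pruning [23], which deletes a smallest set of examples so that the rest is well-separated. Pruning is a global operation: whether an example survives can depend on examples arbitrarily far away.

Is the global step necessary? One might hope that a better local rule could replace it, at least when the data is very nearly separated. We show that this hope fails in high dimension, and we determine by how much. Call an algorithm *$R$-local* if its prediction at $z$ uses only the labels within distance $R$ of $z$. It may be nonlinear and randomized, and it may see all of the unlabeled data. Our main result (Theorem 10) is that for $\ell_\infty$ attacks, the best worst-case ratio between the robust loss of an $R$-local algorithm and the optimal robust loss is

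$$\exp\big(\Theta(\lambda+\lambda^2)\big),\qquad \lambda=\frac{\sqrt d\,r}{R}.$$

The implied constants are absolute. Thus optimal accuracy needs only an arbitrarily small neighborhood, while a constant-factor guarantee on robustness needs a neighborhood about $\sqrt d$ times wider than the attack.

We begin with the exponential lower bound. We construct noiseless distributions in which almost every point has the same label, and yet a small perturbation moves a typical point to a place where the nearby labels carry no information about that label. The same construction applies to defenses that post-process a trained model. It shows that the $\sqrt d$ barrier known for randomized smoothing holds for every defense that queries the model near its input. We then prove a lower bound for large $R$, and give an algorithm, Local Pruning, that matches both bounds.

What happens in other norms? For algorithms with no shared randomness, we show in every $\ell_p$ norm that ratio $1+\epsilon$ requires radius $\Theta(dr/\epsilon)$. For $\ell_2$, we show that weight functions, the class studied in [3], again lose a factor exponential in $\lambda^2$. Here, however, averaging is to blame: under a uniform marginal, a kernel with negative weights achieves a constant ratio at radius $O(r\log d)$.

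### 1.1 Related Work

Wang et al. [21] analyze the robustness of nearest neighbors. Yang et al. [23] introduce the $r$-optimal classifier and Adversarial Pruning, whose consistency is proved in [3]. Later work [4] shows that suitable weight functions converge to a different limit, derived from the Bayes classifier. The optimal robust loss is characterized through optimal transport in [2, 18]. Montasser et al. [16] show that certain "local" learners are suboptimal, but their restriction concerns the learner's access to the perturbation sets. To our knowledge, the cost of restricting the labels used in a prediction has not been determined before.

For randomized smoothing [8], several papers [5, 14, 22] show that $\ell_p$ certificates with $p>2$ need noise of magnitude about $d^{1/2-1/p}r$ per coordinate. These results concern averaging over noise and certificates based on class probabilities, and Ettedgui et al. [9] study how richer information can improve such certificates. Our lower bound concerns the actual robust loss of an arbitrary local map. Głuch and Urbanke [10] use random partitions to make an accurate classifier robust.

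Pruning computes a minimum vertex cover of a bipartite graph, so our question is close to distributed computing. Kuhn et al. [13] prove lower bounds for local vertex cover by making neighborhoods indistinguishable. Göös and Suomela [11] prove one by forcing a balanced output and applying expansion. We follow these two strategies. Their constructions use graphs of large girth, whereas ours must live in a $d$-dimensional cube with a known marginal.

Our algorithms assemble known tools. Solving covering problems on random clusters goes back to [15, 13, 11], and partitioning by random balls to [6]. The cosine window and its $\sqrt d$ behavior appear in work on parallel repetition and spherical cubes [19, 12]; see [17] for random partitions of $\ell_\infty^d$. Building compactly supported kernels from the wave equation is a technique of [7].

## 2 Preliminaries

### 2.1 Setting

Instances lie in $\mathbb R^d$ with the $\ell_p$ norm, labels lie in $\{\pm1\}$, and $B(x,r)$ is the closed ball. A sample from a distribution $\mathcal D$ is written $S=((X_j,Y_j))_{j\le n}$, and $\mathcal D_S$ is its empirical distribution. We write $x_i$ for the $i$th coordinate of $x$.

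**Definition 1** (Astuteness [21, 3]). A classifier $f$ is **robust** at $x$ if it is constant on $B(x,r)$, and **astute** at $(x,y)$ if it equals $y$ on $B(x,r)$. Its **astuteness** $A_r(f,\mathcal D)$ is the probability that it is astute at $(x,y)\sim\mathcal D$. Its **robust loss** is $L_r(f,\mathcal D)=1-A_r(f,\mathcal D)$, and $L_r^*(\mathcal D)=\inf_f L_r(f,\mathcal D)$.

Classifiers and algorithms are assumed to be Borel. Events that quantify over a ball are then universally measurable (see [1]), and we use completed measures.

Two examples *conflict* at radius $r$ if they have opposite labels and are at distance at most $2r$. No classifier is astute at both, since their balls share the midpoint. A set without conflicts is *$r$-separated*.

### 2.2 Notions of Approximation

We write $M_S$ for the output of an algorithm $M$ on $S\sim\mathcal D^n$. Expectations include the randomness of $M$.

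**Definition 2** (Approximation ratio). $M$ has **ratio** $\kappa$ if for every $\mathcal D$,
$$\limsup_{n\to\infty}\mathbb E\,L_r(M_S,\mathcal D)\le\kappa\,L_r^*(\mathcal D).$$

The notion of *$r$-consistency* in [3] asks for optimal loss but lets the learner be evaluated at radius $r-\gamma$, for each $\gamma>0$. Our upper bounds do not need this slack. Our lower bounds tolerate it, because they can be applied at radius $r-\gamma$ and their benchmark classifiers remain robust at radius $r$.

### 2.3 Local Classifiers

**Definition 3** ($R$-local). $M$ is **$R$-local** if $M_S(z)$ is a function of $z$, a random variable $U$ independent of $S$, all instances $X_1,\dots,X_n$, and those labels $Y_j$ for which $X_j\in B(z,R)$.

The variable $U$ is shared by all test points. The next definition removes all global coordination. To allow local randomness, let $\Pi$ be a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$, independent of $S$.

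**Definition 4** (Strictly $R$-local). $M$ is **strictly $R$-local** if $M_S(z)$ is a function of $z$, $n$, the triples $(j,X_j,Y_j)$ with $X_j\in B(z,R)$, and the restriction of $\Pi$ to $B(z,R)\times(0,\infty)$.

We write $\kappa_p(R)$ and $\kappa_p^{\rm str}(R)$ for the infima of the ratios achievable in these two classes. Throughout, $\lambda=\sqrt d\,r/R$.

Kernel rules with compact support are strictly local. Now suppose the marginal is uniform on a cube and $k_n/n\to0$. With probability tending to one, every point within $r$ of the cube has its $k_n$ nearest neighbors within $2r$. Our lower bounds therefore apply to $k_n$-nearest neighbors with $R=2r$.

**Example 1.** Place $2k+1$ equal atoms on a line, $2r$ apart, with alternating labels. An optimal classifier is astute at exactly the $k+1$ atoms that share the label of the endpoints. Extending the chain by one atom at each end reverses every one of these decisions, so exact optimality is not local. However, either constant classifier is within one atom of optimal.

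This example suggests that ignoring distant labels costs about $r/R$. In high dimension it costs far more.

## 3 Warm Up: Hiding the Majority Label

In this section and the next, $p=\infty$.

**Example 2.** For $s\in\{\pm1\}^d$, let $\mathcal D_s$ have the uniform marginal on $[0,3R]^d$ and the deterministic labels
$$h_s(x)=\operatorname{sign}\Big(\sum_{i:\,x_i\le R}s_i\Big),\qquad \operatorname{sign}(0)=+1.$$
Draw a uniform sign $b$, and let each $s_i$ independently equal $b$ with probability $(1+\beta)/2$, where $\beta=r/(2R)$. Three facts drive the lower bound.

1. When $d\beta^2$ is large, almost every point has label $b$.
2. The labels in $B(z,R)$ involve only the signs $s_i$ with $z_i\le2R$. Call these signs *visible* from $z$.
3. The adversary can raise the coordinates with $s_i=b$ and lower the others. This hides a few agreeing signs and exposes a few disagreeing ones. A shift of $r$ is enough to make the visible signs exactly unbiased.

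**Theorem 5.** *Let $R\ge r$, and suppose $\epsilon=e^{-\lambda^2/48}\le1/4$. For every $R$-local algorithm $M$ and every $n$, there is an $s$ such that a constant classifier has robust loss at most $\epsilon$ on $\mathcal D_s$, while*
$$\mathbb E\,L_r(M_S,\mathcal D_s)\ge\tfrac12-\epsilon .$$
*In particular, a single $s$ works for infinitely many $n$.*

The value $1/2$ cannot be improved, since a random constant classifier attains it. For a sense of scale, take $[0,1]^d$ with $d=224\cdot224\cdot3$, $r=8/255$ and $R=1/3$. Then $\epsilon<10^{-12}$.

A global majority vote solves Example 2, so one may suspect that a little global information, such as a cross-validated threshold, repairs local methods. Placing many independent copies side by side rules this out.

**Corollary 6.** *Let $R$ and $\epsilon$ be as in Theorem 5. Suppose $M$ uses the whole labeled sample to select among the outputs of finitely many $R$-local algorithms. Then there is a $\mathcal D$ with $L_r^*(\mathcal D)\le\epsilon$ such that $\mathbb E\,L_r(M_S,\mathcal D)\ge\frac12-2\epsilon$ for infinitely many $n$.*

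The labels can also come from a trained model. An *$R$-local defense* is a possibly randomized map $T$ from classifiers to classifiers, such that $T(h)(z)$ depends on $h$ only through its values on $B(z,R)$. There is no limit on queries or computation.

**Corollary 7.** *Let $R$ and $\epsilon$ be as in Theorem 5, and let $T$ be an $R$-local defense. There are a distribution $\mathcal D$ with $L_r^*(\mathcal D)=0$ and a classifier $h$ with accuracy at least $1-\epsilon$ such that $\mathbb E\,A_r(T(h),\mathcal D)\le\frac12+\epsilon$.*

## 4 General Radii

### 4.1 A Lower Bound for Large Neighborhoods

Theorem 5 says nothing once $R$ exceeds $\sqrt d\,r$. In that range, a variant with noisy labels gives the following.

**Theorem 8.** *For every $R>0$ and every $R$-local algorithm $M$, there is a distribution $\mathcal D$, with uniform marginal on a cube, that has the following property. For infinitely many $n$, $\mathbb E\,L_r(M_S,\mathcal D)$ exceeds the loss of the best constant classifier by at least $\min(\lambda,1/2)/640$.*

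Applying this at radius $r/2$ shows that no $R$-local algorithm is $r$-consistent, for any finite $R$.

### 4.2 Local Pruning

We now match these bounds. The idea is to prune inside every window of a fixed size, and to score each example by how often it is removed. Let
$$k(v)=\prod_{i=1}^d\frac1h\cos^2\Big(\frac{\pi v_i}{2h}\Big)\mathbf 1[|v_i|\le h].$$
This is a probability density whose nearby translates overlap well.

> **Algorithm 1: LocalPrune**
>
> **Input:** a sample $S$, a radius $\rho$, a width $h$, and a threshold $\theta\in(0,1)$.
>
> 1. For $c\in\mathbb R^d$, give example $j$ the weight $k(X_j-c)$. Among the examples of positive weight, let $C_c$ be a set of minimum weight whose removal leaves them $\rho$-separated. Break ties lexicographically.
> 2. Let $e_j=\int k(X_j-c)\,\mathbf 1[j\in C_c]\,dc$.
> 3. Let $\omega=1-\sqrt{1-(1-\pi^2\rho^2/(2h^2))^{2d}}$. Keep a positive example if $e_j<\theta\omega$, and a negative example if $e_j<(1-\theta)\omega$.
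>
> **Output:** the classifier that predicts $+1$ exactly at the points within $\rho$ of a kept positive example.

### 4.3 Approximation Guarantees

**Theorem 9.** *Let $R\ge20r$, $h=R/3$ and $\rho=r(1+n^{-1/(2d)})$. If $\theta$ is uniform, LocalPrune is $R$-local and has ratio $e^{10\lambda+100\lambda^2}$. If $\theta=1/2$, it is deterministic and strictly $R$-local, and has ratio $2e^{10\lambda+100\lambda^2}$.*

Combining the bounds gives our main result.

**Theorem 10.** *For every $d\ge1$ and $R\ge20r$,*
$$\max\Big\{1+\frac{\min(\lambda,1/2)}{320},\ \frac12e^{\lambda^2/24}-1\Big\}\ \le\ \kappa_\infty(R)\ \le\ e^{10\lambda+100\lambda^2}.$$
*Hence $\ln\kappa_\infty(R)=\Theta(\lambda+\lambda^2)$, with absolute constants.*

**Remarks:**

1. For small $\epsilon$, the radius needed for ratio $1+\epsilon$, or for additive error $\epsilon$, is $\Theta(\sqrt d\,r/\epsilon)$.
2. The lower bounds hold for a known, uniform marginal. The upper bound holds for every distribution, and its only global resource is the number $\theta$.

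## 5 Other Norms

### 5.1 Strictly Local Algorithms

Can the shared threshold be removed? It cannot: without it, a second transition appears at $R\approx dr$.

**Theorem 11.** *For every $p\in[1,\infty]$ and $R\ge20r$,*
$$2-\Big(1+\frac{dr}{1000R}\Big)^{-1/2}\ \le\ \kappa_p^{\rm str}(R)\ \le\ e^{10dr/R}.$$

The lower bound uses a fixed point argument to choose labels that oppose the algorithm's average prediction. The algorithm is then wrong wherever it is predictable. If it is unpredictable, locality forces its decision boundary to pass near many points.

Together with Theorems 9 and 10, this determines the ratio of strictly local algorithms in $\ell_\infty$ in three regimes:
$$\kappa_\infty^{\rm str}(R)=\begin{cases}\exp(\Theta(dr^2/R^2)) & 20\le R/r\le\sqrt d,\\ 2\pm o(1) & \sqrt d\ll R/r\ll d,\\ 1+\Theta(dr/R) & R/r\ge\max(d,20).\end{cases}$$

### 5.2 Euclidean Attacks and Negative Weights

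An $\ell_p$ ball of radius $r$ contains an $\ell_\infty$ ball of radius $rd^{-1/p}$, and an $\ell_p$ ball of radius $R$ lies in an $\ell_\infty$ ball of radius $R$. So Theorems 5 and 8 hold in $\ell_p$ with $\lambda$ replaced by $d^{1/2-1/p}r/R$. At $p=2$ the dimension disappears from this bound.

Classical methods nevertheless still pay an exponential price. Recall that a *weight function* [20, 3] predicts the sign of $\sum_jw_j^S(z)Y_j$, where the weights are nonnegative, sum to one, and do not depend on the labels.

**Theorem 12.** *Let $p=2$, $R\ge r$ and $\lambda\ge16$. Let the marginal be uniform on a sufficiently large cube, and let $W$ be a weight function with*
$$\mathbb E_{x,S}\sum_jw_j^S(x)\,\mathbf 1[\|X_j-x\|_2>R]\to0 .$$
*Then the ratio of $W$ over distributions with this marginal is at least $(e^{\lambda^2/9}-1)/4$.*

The hypothesis is one of Stone's conditions. A weight function that satisfies the condition of [3] for separated data, under this marginal, meets it with $R=r$, and so loses a factor $e^{\Omega(d)}$. Allowing negative weights changes the picture.

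**Theorem 13.** *Let $p\ge2$ and fix a cube. There is a deterministic strictly $R$-local algorithm, with $R\le Cr\,d^{1/2-1/p}\ln(2d)$, that has ratio $Cd^{1-2/p}$ over all distributions with uniform marginal on that cube. Here $C$ is an absolute constant.*

For uniform marginals and $p\ge2$, the radius needed for a ratio polynomial in $d$ is therefore $r\,d^{1/2-1/p}$, up to logarithmic factors.

## 6 Conclusion

We have determined the price of locality for $\ell_\infty$-robust classification. No local method is optimally robust on all distributions, so the guarantee of [3] for general data requires a global step such as pruning. Pruning can be made local with a constant-factor loss at scale $\sqrt d\,r$, and no algorithm achieves this at a much smaller scale.

Our results are worst-case over distributions, and our upper bounds are large-sample statements. For $p<\infty$, with arbitrary marginals and shared randomness, we do not have matching bounds. Determining $\kappa_2(R)$ is the main question left open.

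## A Proofs for the warm up

Call a family of classifiers $(f_s)_{s\in\{\pm1\}^d}$ *short-sighted* if $f_s(z)$ depends on $s$ only through the $s_i$ with $z_i\le2R$.

Throughout the appendix, labels with conditional mean $m(x)$ are generated from independent uniform variables $V_j\in(0,1)$. We set $Y_j=+1$ exactly when $V_j\le(1+m(X_j))/2$.

**Lemma 14.** *Suppose the conditional mean $m_s(x)$ depends on $s$ only through the $s_i$ with $x_i\le R$. For fixed $U$, $(X_j)$ and $(V_j)$, the outputs of an $R$-local algorithm form a short-sighted family.*

*Proof.* If $z_i>2R$, every point of $B(z,R)$ has $i$th coordinate greater than $R$. So no label in that ball depends on $s_i$. ∎

**Lemma 15.** *Let $R\ge r$. Draw $(b,s)$ as in Example 2, and let $x$ be independent and uniform on $[0,3R]^d$. Then $\Pr[h_s(x)\ne b]\le e^{-\lambda^2/24}$. Moreover, every short-sighted family satisfies*
$$\Pr[f_s\text{ is astute at }(x,b)]\le\tfrac12 .$$

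*Proof.* The variables $\xi_i=bs_i\mathbf 1[x_i\le R]$ are i.i.d., and
$$\inf_{t\ge0}\mathbb E\,e^{-t\xi_i}=\tfrac23+\tfrac13\sqrt{1-\beta^2}\le e^{-\beta^2/6}.$$
Hence $\Pr[\sum_i\xi_i\le0]\le e^{-d\beta^2/6}=e^{-\lambda^2/24}$, which gives the first claim.

For the second claim, we couple $x$ with an attacked point $z$. Given $(b,s)$, put $\sigma_i=bs_i$ and draw the $z_i$ independently from the densities
$$q_{\sigma_i}(t)=\begin{cases}(1-\sigma_i\beta)/(3R)&0\le t\le2R,\\(1+2\sigma_i\beta)/(3R)&2R<t\le3R.\end{cases}$$
These integrate to one, and they are nonnegative because $\beta\le1/2$. Set $x_i=3R\int_0^{z_i}q_{\sigma_i}$. Then $x$ is uniform given $(b,s)$. The difference $x_i-z_i$ is piecewise linear in $z_i$, vanishes at $0$ and $3R$, and has absolute value $2R\beta=r$ at $2R$. So $z\in B(x,r)$.

Now condition on $b$ alone. For $t\le2R$ and either value of $s_i$, the joint density of $(z_i,s_i)$ is
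$$\frac{1+\sigma_i\beta}{2}\cdot\frac{1-\sigma_i\beta}{3R}=\frac{1-\beta^2}{6R}.$$
For $t>2R$, the marginal density of $z_i$ is $(1+2\beta^2)/(3R)$. Neither expression depends on $b$, and the coordinates are independent given $b$.

It follows that $z$ and the visible signs are jointly independent of $b$. Therefore $\Pr[f_s(z)=b]=1/2$. Astuteness at $(x,b)$ implies $f_s(z)=b$. ∎

*Proof* (**Theorem 5**). Let $\mathrm{err}(b,s)=\Pr_x[h_s(x)\ne b]$, which is the robust loss of the constant classifier $b$. By Lemmas 14 and 15,
$$\mathbb E\,\mathrm{err}(b,s)\le\epsilon^2,\qquad \mathbb E\,A_r(M_S,\mathcal D_s)\le\tfrac12+\epsilon^2,\tag{1}$$
where the expectations include $(b,s)$. By Markov's inequality, the event $\mathrm{err}(b,s)\le\epsilon$ has probability at least $1-\epsilon$. So some $(b,s)$ in this event has expected astuteness at most $(\frac12+\epsilon^2)/(1-\epsilon)$. This is at most $\frac12+\epsilon$ when $\epsilon\le1/4$. The last claim holds because there are finitely many $s$. ∎

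*Proof* (**Corollary 6**). Suppose there are $K$ candidate algorithms. Take $N$ translates of the cube at mutual distance greater than $2R$. Give them equal mass and independent pairs $(b,s)$. Predicting each cube's own $b$ shows that $\mathbb E\,L_r^*\le\epsilon^2$.

Fix the instances and the randomness of all candidates. The astuteness of a candidate on one cube then depends only on that cube's signs, and it has mean at most $\frac12+\epsilon^2$ by Lemmas 14 and 15. By Hoeffding's lemma, the largest overall astuteness among the candidates has mean at most $\frac12+\epsilon^2+\sqrt{\ln K/(2N)}$. Choose $N$ so that this is at most $\frac12+2\epsilon^2$. We finish as in Theorem 5, using $(\frac12+2\epsilon^2)/(1-\epsilon)\le\frac12+2\epsilon$. ∎

*Proof* (**Corollary 7**). Let $\mathcal D$ be uniform on the cube with constant label $b$, and let $h=h_s$, defined on all of $\mathbb R^d$ by the same formula. For fixed randomness, the family $T(h_s)$ is short-sighted. Apply Lemma 15 and select $(b,s)$ as in Theorem 5. ∎

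## B Proofs for general radii

The next lemma turns a classifier into a function that can vary only where the classifier is not robust.

**Lemma 16.** *Fix a norm, a radius $a>0$ and a classifier $f$. Define the* margin function
$$\phi(x)=f(x)\min\{1,\ \operatorname{dist}(x,\{f\ne f(x)\})/a\}.$$
*Then $\phi$ is $(1/a)$-Lipschitz, and $\phi(x)$ depends only on the values of $f$ in the open ball of radius $a$ about $x$. On the set where $f$ is robust with radius $a$, we have $\phi=f$, and $\nabla\phi=0$ almost everywhere. For the $\ell_\infty$ norm, $\sum_i|\partial_i\phi|\le1/a$ almost everywhere.*

*Proof.* The Lipschitz bound is clear for two points with the same prediction. If $f(x)\ne f(x')$, each of the two distances in the definition is at most $\|x-x'\|$. So is their sum, since otherwise some point of the segment would receive both predictions. This gives the Lipschitz bound in general.

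At a robust point, $\phi$ equals $\pm1$, which is an extreme value, so any gradient there vanishes. The remaining claims follow from the definition and Rademacher's theorem. ∎

*Proof* (**Theorem 8**). An $R$-local algorithm is also local for every larger radius, so we may enlarge $R$ and assume $\lambda\le1/2$. Put $\beta=r/(2R)$, so that $\beta\sqrt d\le1/4$.

*The distributions.* Let $s$ be uniform on $\{\pm1\}^d$ and $x$ uniform on $[0,3R]^d$. Consider the martingale $Z_k=\sum_{i\le k}s_i\mathbf 1[x_i\le R]$. Let $\tau$ be the first $k$ with $|Z_k|=\lfloor1/(2\beta)\rfloor$, or $\infty$ if there is none. Give the labels the conditional mean
$$m_s(x)=\beta Z_{\min(\tau,d)}=\beta\sum_{i=1}^ds_i\,\mathbf 1[x_i\le R]\,\mathbf 1[\tau\ge i].$$
Then $|m_s|\le1/2$, and the event $\tau\ge i$ does not depend on $(s_j,x_j)_{j\ge i}$.

*The algorithm has average astuteness at most $1/2$.* By Lemma 14, it suffices to consider a short-sighted family $(f_s)$. Let $\phi_s$ be the margin function of $f_s$ at radius $r$. Let $N$ be the event that $f_s$ is not robust at $x$, and let $\nu=\Pr[N]$.

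Let $x^{(i)}$ be $x$ with its $i$th coordinate replaced by $3R$. Since $R>r$, the value $\phi_s(x^{(i)})$ does not depend on $s_i$. We may therefore subtract it in the $i$th term:
$$\mathbb E[m_s\phi_s]=\beta\sum_i\mathbb E\Big[s_i\mathbf 1[x_i\le R]\,\mathbf 1[\tau\ge i]\,\big(\phi_s(x)-\phi_s(x^{(i)})\big)\Big].$$
The difference is bounded in absolute value by $\int_0^{3R}|\partial_i\phi_s|\,dx_i$, and $\Pr[x_i\le R]=1/3$. By Lemma 16,
$$\mathbb E[m_s\phi_s]\le\beta R\sum_i\mathbb E|\partial_i\phi_s|\le\frac{\beta R\nu}{r}=\frac\nu2 .$$
The average astuteness is thus
$$\mathbb E\Big[\mathbf 1_{N^c}\frac{1+m_s\phi_s}{2}\Big]=\frac{1-\nu}{2}+\frac{\mathbb E[m_s\phi_s]}2-\frac{\mathbb E[\mathbf 1_Nm_s\phi_s]}{2}\le\frac{1-\nu}2+\frac\nu4+\frac\nu4=\frac12 .$$

*A constant classifier does better.* Let $\mu(s)=\mathbb E_x\,m_s(x)$. The best constant classifier has astuteness $(1+|\mu(s)|)/2$. Since $\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$, Kolmogorov's inequality gives $\Pr[\tau\le d]\le16\beta^2d/3\le1/3$. Hence
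$$\mathbb E[s_i\mu]=\tfrac\beta3\Pr[\tau\ge i]\ge\tfrac{2\beta}9 ,$$
and Bessel's inequality gives $\mathbb E\mu^2\ge d(2\beta/9)^2$. Jensen's inequality and optional stopping give $\mathbb E\mu^4\le\beta^4\,\mathbb EZ_d^4\le3\beta^4d^2$. By Hölder's inequality,
$$\mathbb E|\mu|\ge\frac{(\mathbb E\mu^2)^{3/2}}{(\mathbb E\mu^4)^{1/2}}\ge\frac{\beta\sqrt d}{160}=\frac\lambda{320}.$$
So the average gap is at least $\lambda/640$ for every $n$. Some $s$ attains this gap for infinitely many $n$. ∎

For the upper bounds, it suffices to analyze finite samples. The first step of the next proof is a form of the generalization lemma in [3].

**Lemma 17.** *Let $p\in[1,\infty]$ and $\rho_n=r(1+n^{-1/(2d)})$. Let $C^*$ be a smallest set whose removal makes $S$ $\rho_n$-separated. Suppose that for every $S$, the expected number of examples at which $M_S$ is not astute with radius $\rho_n$ is at most $\kappa_n|C^*|$. If $\kappa_n\to\kappa$, then $M$ has ratio $\kappa$.*

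*Proof.* Partition $\mathbb R^d$ into cubes $Q$ of side $(\rho_n-r)/d$, and let
$$\Delta_n=\sum_{Q,y}\big|\mathcal D_S(Q\times\{y\})-\mathcal D(Q\times\{y\})\big| .$$
A classifier that is astute with radius $\rho_n$ at one point of $Q\times\{y\}$ is astute with radius $r$ on all of it. So for every $f$,
$$L_r(f,\mathcal D)\le L_{\rho_n}(f,\mathcal D_S)+\Delta_n .$$
A bounded set of mass at least $1-\delta$ meets $O(\sqrt n)$ cubes. By Cauchy–Schwarz, $\mathbb E\Delta_n\le O(n^{-1/4})+2\delta$. Hence $\mathbb E\Delta_n\to0$.

The examples at which a fixed classifier is astute with radius $\rho_n$ are $\rho_n$-separated. Thus $\mathbb E|C^*|\le nL^*_{\rho_n}(\mathcal D)$, and it remains to show that $L^*_\rho(\mathcal D)\to L_r^*(\mathcal D)$ as $\rho\downarrow r$.

Fix $f$ and $\delta>0$. By inner regularity, there are compact sets $K_+$ and $K_-$ such that $f$ is astute with radius $r$ on each $K_y\times\{y\}$, and these have total mass at least $A_r(f,\mathcal D)-\delta$. Every point of $K_+$ is at distance greater than $2r$ from every point of $K_-$. By compactness, the distance between the sets exceeds $2\rho$ for some $\rho>r$. Predicting $+1$ exactly within $\rho$ of $K_+$ gives $L_\rho^*(\mathcal D)\le L_r(f,\mathcal D)+\delta$. ∎

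*Proof* (**Theorem 9**). The score $e_j$ depends only on examples within $2h$ of $X_j$. So a prediction depends only on $\theta$ and on the examples within $2h+\rho\le R$.

*Nearby windows overlap.* Let $\psi(t)=h^{-1/2}\cos(\pi t/(2h))\mathbf 1[|t|\le h]$. Then $\|\psi\|_2=1$ and $\|\psi'\|_2=\pi/(2h)$. For $|v|\le2\rho$,
$$\int\psi(t)\psi(t+v)\,dt=1-\tfrac12\|\psi-\psi(\cdot+v)\|_2^2\ge1-u,\qquad u=\frac{\pi^2\rho^2}{2h^2}<1 .$$
Any two densities satisfy $\int\min(k_1,k_2)\ge1-\sqrt{1-(\int\sqrt{k_1k_2})^2}$. So if $\|x-x'\|_\infty\le2\rho$, then
$$\int\min\{k(x-c),k(x'-c)\}\,dc\ge\omega .$$

*The kept examples are separated.* Suppose $j$ and $j'$ conflict. Whenever both have positive weight, $C_c$ contains one of them. Thus $e_j+e_{j'}\ge\omega$, and they cannot both be kept. The output is therefore astute with radius $\rho$ at every kept example.

*Few examples are discarded.* The restriction of $C^*$ to a window is a feasible choice there, so
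$$\sum_je_j=\int\sum_{j\in C_c}k(X_j-c)\,dc\le\int\sum_{j\in C^*}k(X_j-c)\,dc=|C^*| .$$
For uniform $\theta$, example $j$ is discarded with probability at most $e_j/\omega$. For $\theta=1/2$, at most $2\sum_je_j/\omega$ examples are discarded. By Lemma 17, the ratios are $1/\omega$ and $2/\omega$, evaluated at $\rho=r$.

At $\rho=r$ we have $2du=9\pi^2\lambda^2$ and $u\le1/9$. Put $q=(1-u)^{2d}$. Then $1-q\le9\pi^2\lambda^2$ and $q\ge e^{-2du/(1-u)}\ge e^{-100\lambda^2}$. Finally,
$$\frac1\omega=\frac{1+\sqrt{1-q}}{q}\le(1+3\pi\lambda)e^{100\lambda^2}\le e^{10\lambda+100\lambda^2}.\qquad∎$$

*Proof* (**Theorem 10**). The upper bound is Theorem 9. The first lower bound follows from Theorem 8, since $L_r^*\le1/2$. For the second, note that (1) does not require $\epsilon\le1/4$. Averaging Definition 2 over the finitely many pairs $(b,s)$ gives $\frac12-\epsilon^2\le\kappa\epsilon^2$, where $\epsilon^2=e^{-\lambda^2/24}$. ∎

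## C Proofs for strictly local algorithms

*Proof* (**Theorem 11, upper bound**). Let $h=R/4$ and $\rho=\rho_n$. View each $(c,t)\in\Pi$ as a center $c$ arriving at time $t$. Its window consists of the examples that are within $h+\rho$ of $c$ and are not within $h-\rho$ of any earlier center. Prune each window optimally at radius $\rho$, breaking ties lexicographically. Discard every example that is removed in some window, and predict as in Algorithm 1. A prediction uses only data and centers within $3h+2\rho\le R$.

Given a conflicting pair, consider the first center within $h$ of their midpoint. Both examples lie in its window, so one of them is discarded.

The number removed from a window is at most the number of members of $C^*$ in it. The windows containing $X_j$ correspond to the arrivals in $B(X_j,h+\rho)$, up to and including the first arrival in $B(X_j,h-\rho)$. Their number is geometric with mean $((h+\rho)/(h-\rho))^d$. By Lemma 17, the ratio is at most
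$$\Big(\frac{h+r}{h-r}\Big)^d\le e^{2dr/(h-r)}\le e^{10dr/R}.\qquad∎$$

*Proof* (**Theorem 11, lower bound**). Put $a=rd^{-1/p}$, $\ell=3Rd^{-1/p}$ and $w=80\ell$. We use two geometric facts. First, $[-a,a]^d\subseteq B(0,r)$. Second, $\|v\|_p\le3R$ implies $\frac1d\sum_i|v_i|\le\ell$.

Let the marginal be uniform on $\mathcal X=[0,2w)^d$, and let $x$ be an independent uniform test point. Fix $n$ and a strictly $R$-local $M$. Let $\phi$ be the margin function of $M_S$ for the $\ell_\infty$ norm and radius $a$. Then $\phi(x)$ depends only on the data and the Poisson points over $B(x,2R)$. Let $N$ be the event that $M_S$ is not robust at $x$ with $\ell_p$ radius $r$, and let $\nu=\Pr[N]$.

*Step 1: labels that oppose the algorithm.* Let $1/\delta$ be a large integer. Tile $\mathbb R^d$ by congruent cubes $Q$, with centers $c_Q$ and side at most $\delta a$, so that $\mathcal X$ is a union of cubes.

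Given numbers $m_Q\in[-1,1]$ for $Q\subseteq\mathcal X$, round each one independently and without bias to an adjacent multiple $\sigma_Q$ of $\delta$. Let $\mathcal D_\sigma$ have conditional label mean $\sigma_Q$ on $Q$. Let $\bar\phi(x)$ be the mean of $\phi(x)$ over $\sigma$, $S$ and $\Pi$.

There are finitely many vectors $\sigma$, and their probabilities are continuous in $m$. By Brouwer's theorem, we can choose $m$ with $m_Q=-\bar\phi(c_Q)$ for all $Q\subseteq\mathcal X$. Then $|\sigma_Q+\bar\phi(x)|\le2\delta$ for $x\in Q$.

Outside $N$ we have $\phi=M_S=\pm1$, so $1-\phi\bar\phi=|\phi-\bar\phi|$. Writing $\Gamma=\mathbb E(\phi(x)-\bar\phi(x))^2\le1$, we obtain
$$\mathbb E\,A_r(M_S,\mathcal D_\sigma)\le\tfrac12\mathbb E\big[\mathbf 1_{N^c}|\phi-\bar\phi|\big]+\delta\le\tfrac12\sqrt{(1-\nu)\Gamma}+\delta .\tag{2}$$

*Step 2: splitting the variance into local pieces.* On $\mathcal X$, the function $\phi$ is determined by finitely many independent inputs. Each cube within $2R$ of $\mathcal X$ supplies one input, consisting of its Poisson points and, if $Q\subseteq\mathcal X$, of $\sigma_Q$. Each example supplies the input $(X_j,V_j)$. Reveal the inputs one at a time, and write $\phi(x)-\bar\phi(x)=\sum_k\Delta_k(x)$ as a sum of martingale differences. Let $c_k$ be the location of input $k$, which is $c_Q$ or $X_j$.

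We claim that for each fixed $x$,
$$\mathbb E\big[\Delta_k(x)^2\,\mathbf 1[c_k\notin B(x,3R)]\big]\le\tfrac e{80}\,\mathbb E\,\Delta_k(x)^2 .\tag{3}$$
For a cube, the left side is zero. For an example, let $q=\Pr[X_j\in B(x,3R)]$. This ball lies in an $\ell_1$ ball of radius $d\ell$, so
$$q\le\frac{(d\ell/w)^d}{d!}\le\Big(\frac e{80}\Big)^d\le\frac e{80}.$$
Condition on the earlier inputs. Then $\Delta_k(x)$ has mean zero, and it takes a single value $v$ whenever $X_j\notin B(x,3R)$. By Cauchy–Schwarz,
$$(1-q)^2v^2\le q\big(\mathbb E\Delta_k(x)^2-(1-q)v^2\big).$$
This rearranges to $(1-q)v^2\le q\,\mathbb E\Delta_k(x)^2$, which proves (3).

*Step 3: variance forces non-robustness.* Let $T_i$ add $w$ to the $i$th coordinate, modulo $2w$. This is a measure-preserving involution of $\mathcal X$. Let $J_{k,i}(x)$ indicate that $x$ and $c_k$ differ by at least $w/2$ in coordinate $i$. Then $J_{k,i}(x)+J_{k,i}(T_ix)\ge1$.

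If $c_k\in B(x,3R)$, Markov's inequality gives $\frac1d\sum_iJ_{k,i}(x)\le2\ell/w=2/80$. Together with (3),
$$\frac1d\sum_i\mathbb E[\Delta_k(x)^2J_{k,i}(x)]\le\frac{2+e}{80}\,\mathbb E\Delta_k(x)^2\le\frac1{16}\mathbb E\Delta_k(x)^2 .$$
With $x$ uniform again, symmetry and Cauchy–Schwarz give
$$\frac1d\sum_i\mathbb E[\Delta_k(x)\Delta_k(T_ix)]\le\frac2d\sum_i\mathbb E\big[|\Delta_k(x)\Delta_k(T_ix)|\,J_{k,i}(x)\big]\le\frac12\mathbb E\Delta_k(x)^2 .$$
Hence $\mathbb E\Delta_k(x)^2\le\frac1d\sum_i\mathbb E(\Delta_k(x)-\Delta_k(T_ix))^2$. Sum over $k$ using orthogonality. Then use $|\phi|\le1$, integrate along coordinate lines, and apply Lemma 16:
$$\Gamma\le\frac1d\sum_i\mathbb E\big(\phi(x)-\phi(T_ix)\big)^2\le\frac{4w}d\sum_i\mathbb E|\partial_i\phi|\le\frac{4w\nu}{da}=K\nu,\qquad K=\frac{960R}{dr}.$$

*Step 4: conclusion.* Considering $\nu\ge1/(K+1)$ and $\nu<1/(K+1)$ separately gives $(1-\nu)\min(1,K\nu)\le K/(K+1)$. For a small enough $\delta$, which does not depend on $n$, inequality (2) therefore gives
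$$\mathbb E\,A_r(M_S,\mathcal D_\sigma)\le\frac12\Big(1+\frac{dr}{1000R}\Big)^{-1/2}.$$
For each $n$, some $\sigma$ meets this bound, and so one $\sigma$ meets it infinitely often. Since $L_r^*(\mathcal D_\sigma)\le1/2$, the claimed ratio follows. ∎

## D Proofs for Euclidean attacks

*Proof* (**Theorem 12**). Put $t_0=4R^2/r$. Choose the cube $\mathcal X$ so large that the set $\mathcal X'$ of points at distance more than $t_0+r$ from its complement has at least half its volume. Draw $c$ uniformly from $\mathcal X$. Label $B(c,t_0)$ with $-1$ and everything else with $+1$. The constant classifier $+1$ shows that $L_r^*\le\operatorname{vol}B(0,t_0)/\operatorname{vol}\mathcal X$.

Fix the instances, and with them the weights. Fix $z\in\mathcal X'$ and $t\in(t_0-r,\,t_0-r/2]$. Let $c=z-tu$, where $u$ is uniform on the unit sphere. An example $X_j\in B(z,R)$ can be positive only if
$$2t\langle X_j-z,u\rangle>t_0^2-t^2-R^2\ge t_0r/4 .$$
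This requires $\langle X_j-z,u\rangle>r/8$, which has probability at most $64/\lambda^2\le1/4$ by Chebyshev's inequality.

Let $\eta(z)$ be the total weight outside $B(z,R)$. By Markov's inequality, $W_S(z)=-1$ with probability at least $\frac12-2\eta(z)$. In that case $W_S$ is not astute at the positive point $x=c+(t+r)u$.

Now write $x-c$ in polar coordinates, and for each $(t,u)$ change variables from $c$ to $z$. The average of $\eta$ tends to zero by hypothesis, so
$$\liminf_n\mathbb E\,L_r(W_S,\mathcal D)\ge\frac{\operatorname{vol}B(0,t_0+r/2)-\operatorname{vol}B(0,t_0)}{4\operatorname{vol}\mathcal X},$$
where the expectation includes $c$. By the reverse Fatou lemma, the ratio is at least
$$\frac14\Big(\Big(1+\frac{r^2}{8R^2}\Big)^d-1\Big)\ge\frac{e^{\lambda^2/9}-1}{4}.\qquad∎$$

*Proof* (**Theorem 13**). Rescale so that $rd^{1/2-1/p}=1$. Every attack then has Euclidean length at most $1$. Let the cube be $\mathcal X=[0,\Lambda]^d$. Let $F:\mathbb R^d\to\mathcal X$ replace each coordinate by its distance to $2\Lambda\mathbb Z$. This map is $1$-Lipschitz and fixes $\mathcal X$. We extend functions on $\mathcal X$ periodically by composing with $F$, and we write $\|g\|$ for the normalized $L^2$ norm over a period.

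*The kernel.* Let $J=4d^2$, and let $T$ be a sum of independent uniform variables on $[-8/j,8/j]$ for $j\le J$. Then $|T|\le\tau:=8(1+\ln J)$. Define
$$\Psi(t)=\mathbb E\cos(Tt)=\prod_{j=1}^J\frac{\sin(8t/j)}{8t/j}.$$
Since $\mathbb ET^2\le36$, we have $|1-\Psi(t)|\le18t^2$.

Let $K$ have Fourier transform $\Psi(\|\xi\|_2)$. By finite propagation speed for the wave equation, $\cos(t\|\xi\|_2)$ is the transform of a distribution supported in the Euclidean ball of radius $|t|$. So $K$ is supported in the Euclidean ball of radius $\tau$. It is continuously differentiable because $J\ge d+2$.

*The algorithm.* At points $z$ within $r$ of $\mathcal X$, predict the sign of
$$\frac{\Lambda^d}n\sum_jY_j\sum_{v\in F^{-1}(X_j)}K(z-v),$$
and elsewhere predict $+1$. For such $z$ we have $\|F(z)-z\|_p\le2r$, so the rule is strictly $(\tau+2r)$-local. The displayed functions are periodic and uniformly Lipschitz. By the law of large numbers, they almost surely converge uniformly to $K*m$, where $m(x)=\mathbb E[y\mid x]$.

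*A maximal inequality.* Let $g^\#(x)=\sup_{\|v\|_2\le1}|g(x+v)|$. If all frequencies of $g$ have Euclidean norm at most $k$, then
$$\|g^\#\|\le\min\{e^k,(1+2k)^d\}\,\|g\| .\tag{4}$$
For the first bound, Taylor's formula gives $g^\#\le\sum_j|\nabla^jg|/j!$, where $|\cdot|$ is the Hilbert–Schmidt norm. Parseval's identity gives $\|\,|\nabla^jg|\,\|\le k^j\|g\|$. For the second bound, apply the fundamental theorem of calculus in each coordinate to get
$$g^\#(x)\le\sum_{I\subseteq[d]}\int_{[-1,1]^I}|\partial_Ig(x+v)|\,dv,$$
and use $\|\partial_Ig\|\le k^{|I|}\|g\|$.

Now split an arbitrary $g$ into the frequency shells $l\le\|\xi\|_2<l+1$, for $l=0,1,\dots$. On shell $l$, we have $|\Psi|\le8^{-l}$ if $l\le J$, and $|\Psi|\le(J/(8l))^J$ if $l>J$. By (4),
$$\frac{\|(K*g)^\#\|}{\|g\|}\le\sum_{l\le J}e^{l+1}8^{-l}+\sum_{l>J}(5l)^d\Big(\frac J{8l}\Big)^J\le5+(5J)^d\,8^{-J}J\le6 .\tag{5}$$

*The loss.* Fix any classifier $f$, and put $L=L_r(f,\mathcal D)$. Let $\phi$ be its $\ell_p$ margin function at radius $r$, restricted to $\mathcal X$ and then extended. Since $p\ge2$, Lemma 16 gives
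$$G^2:=\|\,|\nabla\phi|\,\|^2\le L/r^2=d^{1-2/p}L .$$
Also, $\|m-\phi\|^2\le\mathbb E(y-\phi(x))^2\le4L$.

Let $\phi_0$ be the part of $\phi$ with frequencies of norm less than $1$, so that $\|\phi-\phi_0\|\le G$. Let $E(x)=\sup_{\|v\|_2\le1}|K*m(x+v)-\phi(x)|$. Then
$$E\le|\phi-\phi_0|+\sup_{\|v\|_2\le1}|\phi_0(\cdot+v)-\phi_0|+(K*\phi_0-\phi_0)^\#+\big(K*(m-\phi_0)\big)^\# .$$
The first term has norm at most $G$. The second has norm at most $(e-1)G$, by Taylor's formula. The third has norm at most $18eG$, by (4) and the bound on $1-\Psi$. The fourth has norm at most $6(2\sqrt L+G)$, by (5). Hence $\|E\|^2\le C'd^{1-2/p}L$ for an absolute constant $C'$.

Suppose $f$ is astute at $(x,y)$, that $E(x)<1/2$, and that the empirical function is uniformly within $1/2$ of $K*m$. Then the algorithm is astute at $(x,y)$. By Chebyshev's inequality, its limiting expected loss is at most $L+4\|E\|^2$. Taking the infimum over $f$ completes the proof. ∎
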